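# Divisibility Principle of Loss Landscape of Layer-Normalized Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding principle of Zhang, Zhang, Luo and Xu says that each critical point of a narrow network reappears, with the same output function, in all wider networks. We ask at which widths it reappears when the hidden layers use layer normalization. The answer is arithmetic. Consider tanh networks of any depth, with input dimension $d\ge3$ and hidden width $4\le m\le d(d+5)/2$. For almost every sufficiently large data set, a critical point with full-rank Jacobian reappears at width $m'$ **if and only if $m$ divides $m'$**. At the other widths $m'>m$ its function is still representable, but no parameter representing it is critical. Given enough samples, even its loss value is not a critical value there. We also treat unequal layer widths and show that our conditions on fan-in and fan-out are sharp. At multiples of $m$, the $K$ flat directions of the embedding principle give way to at least $K$ new negative Hessian eigenvalues. Across all widths, the critical value spreads into a dense subset of an interval.

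## 1 Introduction

The embedding principle [1] is one of the few general facts known about the loss landscape of deep neural networks (DNNs). Copying a neuron and dividing its output weights between the copies preserves both the output function and criticality. Landscapes are therefore ordered by width, and a plateau of a narrow network is a plateau of every wider one.

The authors of [1] trace this to the layered structure of DNNs and expect it to extend to other architectures. Layer normalization [2] is a natural test. It keeps the layers, the permutation symmetry and the nesting of the function classes. However, it couples the neurons of a layer through their mean and variance, so the number of copies of a neuron matters.

In this work we determine which wider normalized networks inherit a given critical point. Stated intuitively:

***Divisibility principle:** a layer-normalized network "contains" a typical critical point of a narrower one exactly when its width is a multiple of the narrower width.*

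For example, take one hidden layer, three inputs and at least $45$ generic samples. A full-rank critical point of width $4$ reappears at widths $8,12,16,\dots$ and at no other larger width. In particular, no network of prime width inherits it.

The "if" direction is easy. The substance is the converse, which concerns every parameter of the wider network. That parameter may depend on the data, and it may contain rescaled, silent or mutually cancelling neurons.

## 2 Related works

Critical points obtained by splitting neurons go back to Fukumizu and Amari [3] and were developed in [1, 4, 5, 6]. Zhang, Zhang and Luo [7] distinguish sample-independent from sample-dependent lifts of critical points. Our converse covers both kinds. Ding, Li and Sun [8] classify the points obtained by splitting in two-layer networks, including the cases where a local minimum survives. These works concern networks without normalization, where every larger width admits a critical embedding.

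Work on model growth has met layer normalization as an obstacle to preserving the *function*. Yao et al. [9] observe that plain copying preserves the layer statistics only when all neurons are copied equally often. Samragh et al. [10] use such uniform cloning. Wang et al. [11] remove the restriction to multiples by padding a layer with its average. Our two constructions are variants of these operations. We show that for *criticality* no operation removes the restriction. To our knowledge, this question has not been studied.

Our proof needs to describe all networks that compute a given function. For unnormalized tanh networks, such results were proved in [12, 13, 14], and we borrow the use of complex poles from [13, 14]. Normalization introduces square roots, which we handle with Ax's transcendence theorem [15]. The passage from finitely many samples to functions follows Sontag [16].

## 3 Main results

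This section states the results informally. Precise statements are in Section 5 and proofs are in the Appendix.

### 3.1 Characteristics of the divisibility principle

**Assumption.**

1. The network has depth $L\ge2$, scalar output and activation $\tanh$. Each hidden layer is normalized before the activation, with trainable gains and offsets and a fixed $\varepsilon>0$. The loss is the squared loss.
2. The narrow network has widths $m_0=d\ge3$, $m_L=1$, and $4\le m_l\le m_{l-1}(m_{l-1}+5)/2$ for each hidden layer $l$.
3. The sample size satisfies $n\ge M+\max_{1\le l<L}(m_{l-1}+1)(m_l+1)m_{l+1}$, where $M$ is the dimension of the narrow parameter space (Section 4.1).

The hidden widths of the wide network are unrestricted. "Almost every data set" means almost every choice of inputs and then almost every choice of labels.

**Definition 1 (regular point).** A parameter $\theta$ is *regular* if the map $\theta\mapsto(f_\theta(x_1),\dots,f_\theta(x_n))$ has Jacobian of rank $M$ at $\theta$.

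**Theorem (divisibility, informal Theorem 1).** *Let the hidden widths of the two networks all equal $m$ and $m'$, respectively. For almost every data set, the function of a regular critical point of the first network is the function of a critical point of the second if and only if $m\mid m'$. If $n>M+M'$, the same holds for its loss value.*

**Theorem (flat directions are lost, informal Theorem 2).** *Suppose that uniform cloning adds $K$ neurons. The $K$-dimensional affine subspace of splittings then contains exactly one critical point. Its Hessian has at least $K$ more negative eigenvalues than the narrow one.*

**Theorem (plateaus become bands, informal Theorem 3).** *The critical values of all widths together are dense in an interval around each regular critical value.*

**Remark.** Regular critical points are plentiful. For almost all inputs, almost every parameter is regular (Lemma 3). If such a parameter generates the labels up to small noise, the implicit function theorem gives a regular local minimum nearby. Some restriction is necessary, since the best constant function is critical at every width.

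### 3.2 Why divisibility appears

Subtracting the mean adds the same vector $-\nu$ to the gradient of every neuron in a layer. At a critical point, each neuron must balance this force. The copies of the narrow neurons can do so only if all have the same scale and multiplicity, and they then carry all of the input-dependent variance. Any other neuron has a constant input to the normalization, and such a neuron cannot balance $\nu$.

## 4 Preliminaries

### 4.1 Deep neural networks

Put $h^{[0]}=x$. When a hidden layer $l$ is fixed, we omit its index and write
$$m=m_l,\qquad q=m_{l-1}+1,\qquad \eta=(h^{[l-1]},1)\in\mathbb R^q.$$
Let $e$ be the last coordinate vector of $\mathbb R^q$. The layer computes
$$z_i=w_i\cdot\eta,\quad s=\sqrt{|z|^2/m+\varepsilon},\quad u=z/s,\quad t_i=\gamma_iu_i+\beta_i,\quad h^{[l]}_i=\tanh t_i.\tag{1}$$
We call $t_i$ a *pre-activation* and $h_i^{[l]}$ a *feature*. The output $f_\theta$ is an affine function of $h^{[L-1]}$. The weight matrix of a layer, without its biases, is denoted by $W$.

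Layer normalization also subtracts the mean of $z$. This amounts to subtracting the mean of the $w_i$, so we always impose $\sum_iw_i=0$. This convention affects neither criticality nor the *index*, the number of negative Hessian eigenvalues. Let $M$ be the dimension of the resulting parameter space. Primes refer to a second network with the same depth and input dimension.

The outgoing weights of neuron $i$ form a vector $v_i\in\mathcal V$. Here $\mathcal V=\mathbf 1^\perp\subset\mathbb R^{m_{l+1}}$ for $l<L-1$, and $\mathcal V=\mathbb R$ for $l=L-1$.

**Definition 2 (expanding layer).** A hidden layer of the narrow network is *expanding* if $\dim\mathcal V\ge q$, that is, if $m_{l+1}\ge m_{l-1}+2$. The last hidden layer is never expanding.

### 4.2 Loss function

For a data set $S$, let $R(\theta)=\frac12\mathbb E_S(f_\theta-y)^2$ and $\langle\psi\rangle=\mathbb E_S[(f_\theta-y)\psi]$. Networks with the same output have the same bracket.

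Put $\tau_0=1$ and $\tau_i=1-(h_i^{[l]})^2$. Backpropagation starts from $\zeta^{[L]}=1$ and reads
$$g_i=\gamma_i\tau_i\,v_i\cdot\zeta^{[l+1]},\qquad \zeta_i=\frac1s\Big(g_i-\bar g-\frac{u\cdot g}{m}u_i\Big),\tag{2}$$
where $\bar g$ is the mean of the $g_i$. Then $\nabla_{w_i}R=\langle\zeta_i\eta\rangle$ and $\gamma_i\partial_{\gamma_i}R=\langle g_iu_i\rangle$. Define
$$G_i=\Big\langle\frac{g_i\eta}s\Big\rangle,\qquad \nu=\frac1m\sum_iG_i,\qquad N=\frac1m\Big\langle\frac{u\cdot g}{s^2}\eta\eta^{\mathsf T}\Big\rangle .$$
For $0\le i\le m$, define $D_i:\mathcal V\to\mathbb R^q$ by $D_iv=\langle\tau_i(v\cdot\zeta^{[l+1]})\eta/s\rangle$. Thus $G_i=\gamma_iD_iv_i$.

Equation (2) gives $\zeta\cdot z=\varepsilon(u\cdot g)/s^2$. Hence every critical point satisfies
$$G_i=\nu+Nw_i,\qquad G_i\cdot w_i=0,\qquad e^{\mathsf T}Ne=0.\tag{3}$$
In particular, all the $w_i$ are zeros of a common member of
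$$\mathcal Q=\{\varphi(w)=\nu\cdot w+w^{\mathsf T}Nw:\ \nu\in\mathbb R^q,\ N=N^{\mathsf T},\ e^{\mathsf T}Ne=0\}.$$
This space has dimension $D=m_{l-1}(m_{l-1}+5)/2+1$. The upper bound in the Assumption says that $m<D$.

## 5 Critical embedding under normalization

We begin with the two constructions.

**Definition 3 (cloning).** Replace each hidden neuron $i$ by $k_i\ge1$ copies, give each copy a fraction $1/k_i$ of its outgoing weights, and center the weights. The cloning is *uniform* if $k_i$ is constant within each layer.

Given a positive probability vector $\pi$ for each hidden layer, let $R_\pi$ be the loss of the narrow network whose means and variances are weighted by $\pi$.

**Proposition 1.** *If $\theta$ is critical for $R_\pi$ with $\pi_i=k_i/m'$, then its clone is critical. In particular, uniform cloning preserves output and criticality.*

**Definition 4 (padding).** Let $m'>m$, $c=\sqrt{m'/m}$ and $v\in\mathcal V$. Replace $(w_i,\gamma_i)$ by $(cw_i,\gamma_i/c)$. Add $m'-m$ neurons with $w=0$, $\gamma=1$, $\beta=0$ and outgoing weights $v$.

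**Proposition 2.** *Padding preserves the output. A padded critical point is critical if and only if $D_0v=\nu/c$.*

The converse rests on three lemmas. Call $\theta$ *generic* if:

- all gains and all entries of its weight matrices are nonzero;
- all $2\times2$ minors of its hidden weight matrices are nonzero;
- in each hidden layer, the vectors $\gamma_iw_i$ are linearly independent over $\mathbb Q$.

Almost every $\theta$ is generic.

Negating $(\gamma'_j,\beta'_j,v'_j)$ is a symmetry of the second network. We use it to ensure that no nonconstant $t'_j$ is the negative of a pre-activation in the same layer of either network. A *class* is a maximal set of neurons in one layer of $\theta'$ that share a nonconstant pre-activation.

**Lemma 1 (identifiability).** *If $\theta$ is generic, then the coordinates of $x$ and all features of $\theta$ are algebraically independent over $\mathbb R$. If moreover $f_{\theta'}=f_\theta$, the following hold in each hidden layer.*

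1. *$s'=cs$ for a constant $c>0$.*
2. *Each $t_i$ is the pre-activation of a class $C_i$. For $j\in C_i$ we have $u'_j=\lambda_ju_i$ with $\lambda_j\gamma_j'=\gamma_i$. The function $\gamma'_ju'_j$ is the same for all members of any class, and is zero for neurons in no class.*
3. *If $\sum_ja'_jh'_j-\sum_ia_ih_i$ is constant, then the $a'_j$ sum to $a_i$ over $C_i$ and to $0$ over every other class.*
4. *If some real affine combinations of the $h'_j$ have a constant sum of squares, then each of them is constant.*

**Lemma 2 (quadrics through the neurons).** *Let $q,m\ge4$. For almost all $w_1,\dots,w_m\in\mathbb R^q$ with sum zero, the evaluations $\varphi\mapsto\varphi(w_i)$ have rank $\min(m,D)$ on $\mathcal Q$. If $m<D$, some $\varphi\in\mathcal Q$ vanishing at all $w_i$ satisfies, with $G_i=\nu+Nw_i$:*

**(A)** *$\nu,G_i,G_{i'}$ are linearly independent for all $i\ne i'$; $e\cdot\nu\ne0$; and $\nu\cdot w_i\ne0$ for some $i$.*

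**Lemma 3 (typical critical points).** *For almost all inputs, almost every parameter is regular. For almost every data set, every regular critical point is generic, has a nonsingular Hessian, and satisfies in each hidden layer both (A) and:*

**(B)** *If the layer is expanding, $D_0$ is surjective. Otherwise $D_i$ is injective and $\nu\notin\operatorname{Im}D_i$, for all $0\le i\le m$.*

**Theorem 1 (divisibility).** *For almost every data set, the following hold for every regular critical point $\theta$ and all widths $(m'_l)$.*

1. *If $m_l\mid m'_l$ for all hidden $l$, then some critical point $\theta'$ has $f_{\theta'}=f_\theta$.*
2. *Let $\theta'$ be critical with $f_{\theta'}=f_\theta$. Let $l$ be a hidden layer such that every expanding layer of index at least $l$ keeps its width. Then $m_l\mid m'_l$, and layer $l$ of $\theta'$ consists of exactly $m'_l/m_l$ copies of each feature of $\theta$, up to sign. In particular, $m_{L-1}\mid m'_{L-1}$ always holds.*
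3. *If $n>M+M'$, every critical point $\theta'$ with the same loss as $\theta$ has $f_{\theta'}=f_\theta$.*

**Remark (sharpness).** The conditions on fan-out and fan-in are both exact thresholds.

- If layer $l$ is expanding, (B) and Proposition 2 give a data-dependent critical embedding for every $m'_l>m_l$.
- If $m_l\ge D$, then for almost all weights Lemma 2 and (3) force $\nu=0$ at any critical point with those weights. Padding with $v=0$ then works at every larger width.

**Theorem 2 (flat directions are lost).** *Let $\theta$ be a critical point with all $G_i\ne0$, as holds under (A). Let $m_l\mid m'_l$ for all hidden $l$, and put $K=\sum_l(m'_l-m_l)$. Clone uniformly, but give copy $j$ a fraction $\alpha_j\in\mathbb R$ of the outgoing weights, where the fractions of each neuron sum to $1$. The resulting parameters $\theta_\alpha$ form a $K$-dimensional affine subspace with output $f_\theta$. Only the equal splitting is critical, and its index is at least $\operatorname{index}(\theta)+K$.*

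**Theorem 3 (plateaus become bands).** *For almost every data set and every regular critical point $\theta$, there are an open interval $I\ni R(\theta)$ and a constant $C$ with the following property. If the smallest hidden width $m'_{\min}$ is large enough, every point of $I$ is within $C/m'_{\min}$ of a critical value of the wide network.*

## 6 Conclusion and discussion

Under layer normalization, regular critical points are inherited according to divisibility. When they are inherited by uniform cloning into a strictly wider network, they become strict saddles. Without normalization, by contrast, a local minimum can survive splitting [3, 8].

For model growth, Theorem 1 says that *every* function-preserving expansion of a regular critical point to a non-multiple constant width has nonzero gradient. The cause is the subtraction of the mean. For RMS normalization the term $\bar g$ is absent from (2), and the calculation in Proposition 2 shows that padding with $v=0$ is critical at all larger widths.

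Our results also hold for the logistic sigmoid, by a linear change of parameters. Proposition 1 and Theorem 2 need only a twice continuously differentiable activation. We have not proved the converse for ReLU or GELU, for non-regular critical points, or for layers below a widened expanding layer. Normalization followed by a linear map, as in a transformer's residual stream, is also outside our setting.

## References

[1] Y. Zhang, Z. Zhang, T. Luo, Z.-Q. J. Xu. Embedding principle of loss landscape of deep neural networks. NeurIPS 2021. arXiv:2105.14573.

[2] J. L. Ba, J. R. Kiros, G. E. Hinton. Layer normalization. arXiv:1607.06450.

[3] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks 13, 2000.

[4] K. Fukumizu, S. Yamaguchi, Y. Mototake, M. Tanaka. Semi-flat minima and saddle points by embedding neural networks to overparameterization. NeurIPS 2019.

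[5] B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. ICML 2021.

[6] Y. Zhang, Y. Li, Z. Zhang, T. Luo, Z.-Q. J. Xu. Embedding principle: a hierarchical structure of loss landscape of deep neural networks. arXiv:2111.15527.

[7] L. Zhang, Y. Zhang, T. Luo. Uncovering critical sets of deep neural networks via sample-independent critical lifting. arXiv:2505.13582.

[8] T. Ding, D. Li, R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327.

[9] Y. Yao et al. Masked structural growth for 2x faster language model pre-training. arXiv:2305.02869.

[10] M. Samragh et al. Scaling smart: accelerating large language model pre-training with small model initialization. arXiv:2409.12903.

[11] Y. Wang et al. LEMON: lossless model expansion. ICLR 2024. arXiv:2310.07999.

[12] H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. Neural Networks 5, 1992.

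[13] C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana 10, 1994.

[14] V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727.

[15] J. Ax. On Schanuel's conjectures. Ann. of Math. 93, 1971.

[16] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci. 12, 2002.

[17] R. S. Palais. The principle of symmetric criticality. Comm. Math. Phys. 69, 1979.

[18] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9, 1996.

[19] L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.

## A Appendix

### A.1 Cloning and padding

**Proof of Proposition 1.** We use symmetric criticality [17]. Before centering, the clones form exactly the fixed subspace of the group permuting the copies of each neuron. On this subspace the wide loss is $R_\pi$. The group acts orthogonally and preserves the loss, so the gradient at a fixed point lies in the fixed subspace. It therefore vanishes when the gradient of $R_\pi$ does. ∎

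**Proof of Proposition 2.** We have $s'=s$ and $u'=(cu,0)$. The old features are unchanged as functions of $\eta$, and the new features vanish. Thus the output is preserved and the gradients in all other layers remain zero.

The derivatives in the old gains and offsets also remain zero. The derivatives in the new gains vanish because $u'_j=0$. Those in the new offsets equal $\langle v\cdot\zeta^{[l+1]}\rangle$, which is zero by criticality in the next layer's biases.

It remains to consider the incoming weights. Put $\nu'=(m\nu/c+(m'-m)D_0v)/m'$. By (2) and (3), the gradient of an old neuron is
$$G_i/c-\nu'-(G_i-\nu)/c=\nu/c-\nu',$$
and that of a new neuron is $D_0v-\nu'$. Both vanish exactly when $D_0v=\nu/c$. ∎

### A.2 Proof of Lemma 1

We use **Ax's theorem** [15]: if analytic functions $y_1,\dots,y_k$ on $\mathbb R^d$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y,\exp y)\ge k+\operatorname{rank}(\partial y/\partial x),$$
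where the rank is the generic rank. All fields below consist of quotients of analytic functions on $\mathbb R^d$.

**Step 1: freezing the lower layers.** Let $P_l$ be the $\mathbb Q$-span of $\mathbb R$ and the pre-activations in layers $1,\dots,l$ of both networks. Let $F_l$ be the field of functions algebraic over $\mathbb R(x,\exp P_l)$. By (1), $P_{l+1}\subset F_l$.

Let $y_1,\dots,y_k$ represent a basis of $P_l/\mathbb R$. For all but countably many real $a$, the tuple $(y,ax)$ is $\mathbb Q$-independent modulo constants. Ax's theorem gives transcendence degree at least $k+2d$ for $\mathbb R(x,y,\exp y,\exp(ax))$. The $y_i$ are algebraic over $\mathbb R(x,\exp y)$. Hence $x$ and $\exp y$ are algebraically independent.

Choose representatives $\xi=(\xi_1,\xi_2,\dots)$ of a basis of $P_l/P_{l-1}$ so that every layer-$l$ pre-activation of either network has the form
$$t=p\cdot\xi+\omega,\qquad p\text{ an integer vector},\quad\omega\in P_{l-1}.$$
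We call $p$ its *frequency*. By the preceding paragraph, $\exp\xi$ is algebraically independent over $F_{l-1}$.

A polynomial identity among layer-$l$ features with coefficients in $F_{l-1}$ is therefore an identity of rational functions in $\exp\xi$. It remains true if we evaluate the coefficients and the $\omega$ at a point $x_0$ and treat $\xi$ as a free complex vector. We call this *freezing*. For almost every $x_0$, a given nonzero expression stays nonzero, and pre-activations that are distinct up to sign stay so.

After freezing, a real affine combination of features becomes
$$a_0+\sum_ja_j\tanh(p_j\cdot\xi+\omega_j),$$
with real coefficients, $p_j\ne0$, and the pairs $(p_j,\omega_j)$ distinct up to sign. Its poles are simple and lie along hyperplanes $p\cdot\xi=\text{const}$ with $p$ real. The residues in the variable $p\cdot\xi$ are real constants. Moreover:

**(P)** *If $a_j\ne0$, there is a pole along some hyperplane with normal $p_j$.*

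To see this, orient all frequencies parallel to $p_j$ in the same direction. Among those with nonzero coefficient, take a longest one, $p_{j_0}$. The hyperplane $p_{j_0}\cdot\xi+\omega_{j_0}=\mathrm i\pi/2$ is a pole of no other term with nonzero coefficient.

**Step 2: the normalizer is irrational.** Put $E_1=\mathbb R(x)$, and $E_l=F_{l-2}(h^{[l-1]},h'^{[l-1]})$ for $l\ge2$. This field contains $P_{l-1}$ and the layer-$l$ functions $z_i,z'_j,s^2,s'^2$. We prove by induction on $l$ that
$$s\notin E_l,\quad\text{and the frequencies of }t_1,\dots,t_m\text{ are linearly independent.}\tag{4}$$

Write $s^2=Q(h^{[l-1]})$. The quadratic $Q(\,\cdot\,,0,\dots,0)$ is nonconstant and positive on $\mathbb R$, so it has a simple nonreal root. For $l=1$, this shows that $Q$ is not a square in $\mathbb R(x)$.

For $l\ge2$, if $s\in E_l$, freezing layer $l-1$ makes $Q(h^{[l-1]})$ the square of a meromorphic function of $\xi$. By induction the narrow frequencies in that layer are independent. So $\xi\mapsto h^{[l-1]}$ is a submersion onto $(\mathbb C\setminus\{\pm1\})^{m_{l-1}}$ away from its poles. Thus $Q(h^{[l-1]})$ has a simple zero, which a square cannot have.

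A nontrivial rational combination of the $t_i$ equals a constant plus $A/s$, with $A\in E_l$. Here $A\ne0$, by genericity and the linear independence of the entries of $\eta$, which for $l\ge2$ follows from (P). The combination therefore lies outside $E_l\supset P_{l-1}$. This proves (4).

In particular, all pre-activations of $\theta$ are $\mathbb Q$-independent modulo constants. Step 1 with $\theta'=\theta$ gives the first assertion of the lemma.

**Step 3: matching neurons.** We argue downward in $l$. Suppose that layer $l$ admits a relation as in part 3 with all $a_i\ne0$. For $l=L-1$, this is the equality of the outputs.

Freezing and (P) show that each $t_i$ equals some $t'_j$. For every such $j$,
$$\gamma_iz_i/s+(\beta_i-\beta'_j)=\gamma'_jz'_j/s'.$$
The square of the right side lies in $E_l$, so (4) forces $\beta_i=\beta'_j$. Hence
$$\psi_i:=(s'/s)z_i=(\gamma'_j/\gamma_i)z'_j$$
is a real affine combination of $h'^{[l-1]}$, and
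$$\psi_1z_2=\psi_2z_1.\tag{5}$$

We claim that $\psi_1=cz_1$ for a constant $c$. If $l=1$, this holds because $z_1,z_2$ are coprime nonconstant affine polynomials. If $l\ge2$, freeze layer $l-1$ and write $\eta_a=\tanh\vartheta_a$, where the $\vartheta_a$ have independent frequencies $p_a$.

Suppose that $\psi_1$ or $\psi_2$ has a pole along a hyperplane $H$ whose normal $p$ is parallel to no $p_a$. Let the residues be $(r_1,r_2)\ne0$. By (5), $r_1z_2-r_2z_1$ vanishes on $H$. At generic points of $H$, its gradient
$$\sum_a(r_1W_{2a}-r_2W_{1a})\operatorname{sech}^2(\vartheta_a)\,p_a$$
is therefore parallel to $p$. By genericity, at most one of the coefficients $r_1W_{2a}-r_2W_{1a}$ vanishes. As $m_{l-1}\ge4$, the vector $p$ is a combination of the $p_a$ with at least three nonzero terms.

For two such indices $a,b$, the ratio $\operatorname{sech}^2\vartheta_a/\operatorname{sech}^2\vartheta_b$ must be constant on $H$. But $p,p_a,p_b$ are independent, so $(\vartheta_a,\vartheta_b)$ takes all values on $H$. This is a contradiction.

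By (P), all frequencies in $\psi_1,\psi_2$ are therefore parallel to some $p_a$. For real $\xi$ we can write $\psi_i=\sum_a\psi_{ia}(\eta_a)$, where the $\eta_a$ range freely over $(-1,1)$. Applying $\partial_a^2\partial_b$ to (5) gives
$$\psi_{1a}''W_{2b}=\psi_{2a}''W_{1b}\qquad(b\ne a).$$
Two choices of $b$ show that both second derivatives vanish. So $\psi_1,\psi_2$ are affine in the $\eta_a$, and coprimality gives $\psi_1=c(x_0)z_1$.

The number $c(x_0)W_{11}$ is the total coefficient of the feature $\eta_1$ in $\psi_1$, so it does not depend on $x_0$. Setting $\xi=\xi(x_0)$ proves the claim almost everywhere, hence everywhere.

Thus $s'=cs$. For $l\ge2$, the identity $\psi_1=cz_1$ is also the relation needed to continue the induction in layer $l-1$.

**Step 4: conclusion.** Part 1 and the formula for $u'_j$ are now proved. Every $t'_j$ has the form $\beta'_j+A_j/s$ with $A_j\in E_l$. By (4), the function $t'_j$ determines both summands. This gives the rest of part 2. It also shows that a nonconstant $t'_j$ lies outside $E_l$, and so has nonzero frequency.

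Part 3 now follows by freezing and (P). In part 4, a nonconstant combination would have a pole after freezing. Since all residues are real, the sum of squares would have a double pole there, which is impossible. ∎

### A.3 Proof of Lemma 2

Let $\mathcal Q'$ be either $\mathcal Q$ or its hyperplane $\mathcal Q_0=\{e\cdot\nu=0\}$, and suppose $m\le\dim\mathcal Q'$. We first show that the $m$ evaluations are generically independent on $\mathcal Q'$.

Suppose not. Then they are always dependent, since dependence is a polynomial condition. Any $m-1$ of the points are unconstrained, so their evaluations are generically independent. Near a generic tuple there is therefore a smooth relation
$$\sum_ic_i(w)\varphi(w_i)=0\qquad(\varphi\in\mathcal Q')$$
with all $c_i\ne0$.

Fix $\varphi$ vanishing at $w_1,\dots,w_{m-1}$, and hence at $w_m$. Differentiating in the directions $\dot w_1=-\dot w_2$ gives $c_1\nabla\varphi(w_1)=c_2\nabla\varphi(w_2)$. By continuity, these two gradients are linearly dependent whenever the first $m-1$ evaluations are independent and vanish on $\varphi$.

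Now take $\varphi(w)=w^{(1)}-(w^{(2)})^2\in\mathcal Q_0$, where superscripts denote coordinates. Only its multiples in $\mathcal Q'$ vanish on its whole zero set. So $m-1$ generic points of that set have independent evaluations. The gradients at two such points are independent, a contradiction.

This proves the rank statement for $m\le D$. For $m>D$, any $D$ of the points are unconstrained, so the rank is $D$.

Let $m<D$, and let $\mathcal K_w\subset\mathcal Q$ be the common kernel of the evaluations. It has dimension $D-m\ge1$. Evaluation maps $\mathcal Q_0$ onto $\mathbb R^m$, so $e\cdot\nu$ is not identically zero on $\mathcal K_w$.

Call a nonzero $\varphi$ *bad* if $\nu,Nw_1,Nw_2$ are dependent, or if $\nu\cdot w_1=\nu\cdot w_2=0$. We may assume that $w_1,w_2,e$ are independent. After a linear change of coordinates fixing $e$, let $w_1,w_2$ be the first two coordinate vectors. On the $(D-2)$-dimensional space where $\varphi(w_1)=\varphi(w_2)=0$, the matrix $(\nu,Nw_1,Nw_2)$ has first two rows
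$$\begin{pmatrix}-a&a&b\\-c&b&c\end{pmatrix}.$$
Here $a,b,c$ and all entries of the other $q-2$ rows are free.

This block has rank below two only on three lines in $(a,b,c)$-space. When it has rank two, dependence of the columns imposes $q-2\ge2$ conditions on the other rows. The second kind of badness means $a=c=0$. So the bad $\varphi$ have dimension at most $D-4$.

Each of $w_3,\dots,w_{m-1}$ lies on the zero set of $\varphi$, and $w_m$ is determined by the others. Hence the semialgebraic set of pairs $(w,\varphi)$ with $\varphi\in\mathcal K_w$ bad has dimension at most
$$2q+(D-4)+(m-3)(q-1)=(m-1)q+(D-m)-1.$$
For almost every $w$, its fiber thus has dimension less than $\dim\mathcal K_w$.

The same argument applies to every pair of indices. Each requirement in (A) therefore defines a nonempty Zariski-open subset of $\mathcal K_w$, and these finitely many subsets intersect. ∎

### A.4 Proof of Lemma 3

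Let $\theta$ be generic and satisfy Lemma 2 in each hidden layer. Let $T$ be the space of functions $\dot f$ obtained by differentiating $f_\theta$ in the parameters.

By Lemma 1, we may treat $x$ and all features as independent variables. Let $\mathbb F$ be their rational function field. The $(s^{[l]})^2$ are positive quadratics in disjoint sets of variables, hence distinct irreducible real polynomials. Put $\rho_l=s^{[l]}\cdots s^{[L-1]}$ and $\rho_L=1$. Then the sum of the spaces $\rho_l\mathbb F$ is direct. By (2), the entries of $\zeta^{[l]}$ lie in $\rho_l\mathbb F$ and those of $g^{[l]}$ lie in $\rho_{l+1}\mathbb F$.

**Step 1: the functions defining the $D_i$.** We claim that the map
$$(a_0,\dots,a_m)\in\mathcal V^{m+1}\longmapsto\sum_i\tau_i\,a_i\cdot\zeta^{[l+1]}\tag{6}$$
is injective. This also implies that $g_1,\dots,g_m$ are linearly independent.

The claim is clear for $l=L-1$. Otherwise write $\zeta^{[l+1]}=Jg^{[l+1]}$ as in (2). The symmetric matrix $J$ depends only on $h^{[l]}$, and it is invertible on $\mathbf 1^\perp$ because $\varepsilon>0$. By downward induction, the $g_i^{[l+1]}$ are independent functions of the variables above layer $l$. If (6) vanishes, then $J\sum_i\tau_ia_i=0$, so all $a_i=0$.

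Let $U_l\subset\rho_l\mathbb F$ be the span of the functions $\tau_i(v\cdot\zeta^{[l+1]})\eta_a/s$, for $0\le i\le m$, $v\in\mathcal V$ and $1\le a\le q$. By the claim, a linear functional on $U_l$ is the same as an arbitrary choice of maps $D_0,\dots,D_m$.

**Step 2: the intersection $T\cap U_l$.** For a hidden layer $l$, the component of $\dot f$ in $\rho_l\mathbb F$ is $\zeta\cdot A+\sum_ic_ig_iu_i$, where
$$A_i=\dot w_i\cdot\eta+\sum_a\dot\beta_a^{[l-1]}(1-\eta_a^2)W_{ia},\qquad c_i=\dot\gamma_i/\gamma_i.$$
The sum over $a$ is absent for $l=1$. Since $\sum_iA_i=0$, this component equals $g\cdot B/s$ with
$$B_i=A_i-\kappa z_i+c_iz_i,\qquad \kappa=\frac{z\cdot A}{ms^2}.$$

Suppose $\dot f\in U_l$. Then its other components vanish, and Step 1 shows that $B$ is affine in $h^{[l-1]}$. As $s^2$ is an irreducible quadratic, $\kappa$ must be a polynomial, of degree at most one.

Let $\kappa_a$ be its linear coefficients. For $a\ne b$, the coefficient of $\eta_a\eta_b$ in $B$ gives $\kappa_aW_{\cdot b}+\kappa_bW_{\cdot a}=0$. By genericity, $\kappa$ is constant. The coefficients of $\eta_a^2$ then give $\dot\beta^{[l-1]}=0$. The definition of $\kappa$ becomes
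$$\operatorname{sym}\sum_i\dot w_iw_i^{\mathsf T}=\kappa\Big(\sum_iw_iw_i^{\mathsf T}+m\varepsilon\,ee^{\mathsf T}\Big),\tag{7}$$
where $\operatorname{sym}$ denotes the symmetric part.

**Step 3: $\dim T=M$.** If $\dot f=0$, then $B=0$ in every hidden layer, so $\dot w_i=(\kappa-c_i)w_i$. Centering and (7) give
$$\sum_ic_iw_i=0,\qquad \sum_ic_iw_iw_i^{\mathsf T}=-\kappa m\varepsilon\,ee^{\mathsf T}.$$
Hence $\sum_ic_i\varphi(w_i)=0$ for all $\varphi\in\mathcal Q$. Lemma 2 gives $c=0$, and then $\kappa=0$ and $\dot w_i=0$.

The component in $\rho_L\mathbb F$ is an affine function of $h^{[L-1]}$ plus $\sum_a\dot\beta_a^{[L-1]}W^{[L]}_a\tau_a$. Its vanishing forces the remaining coordinates of $\dot\theta$ to vanish.

**Step 4: a functional satisfying (A) and (B).** Take $(\nu,N)$ from Lemma 2 and put $G_i=\nu+Nw_i$. These vectors have mean $\nu$ and satisfy $G_i\cdot w_i=0$. Choose maps $D_0,\dots,D_m$ satisfying (B) and $\gamma_iD_iv_i=G_i$ for $i\ge1$. For a non-expanding layer this is possible because $\nu,G_i$ are independent and $\dim\mathcal V<q$.

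Let $\Lambda$ be the corresponding functional on $U_l$. For $\dot f\in T\cap U_l$, Step 2 gives
$$\Lambda(\dot f)=\sum_iG_i\cdot\dot w_i=\sum_i\dot w_i^{\mathsf T}Nw_i=\kappa\sum_iw_i^{\mathsf T}Nw_i=-\kappa\,\nu\cdot\sum_iw_i=0.$$
The third equality uses (7) and $e^{\mathsf T}Ne=0$. So $\Lambda$ extends to $T+U_l$ with value zero on $T$.

**Step 5: almost every data set.** The space $T+U_l$ consists of analytic functions and has dimension at most $n$. Evaluation at almost every input tuple $X$ is therefore injective on it. By Fubini's theorem, we may fix almost any $X$ and have this for almost every $\theta$ and all $l$.

Such a $\theta$ is regular by Step 3. Moreover, $\Lambda$ is the bracket of some residual vector $r\in\mathbb R^n$ orthogonal to the evaluations of $T$. Conditions (A) and (B) are Zariski-open in $r$. Hence they hold in all layers for almost every $r$ in this orthogonal complement.

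Let $\mathcal N$ be the set of pairs $(\theta,r)$ with $\theta$ regular and $r$ orthogonal to the columns of the Jacobian. It is a manifold of dimension $M+(n-M)=n$. The regular critical points for labels $y$ form the fiber over $y$ of the smooth map
$$\mathcal N\to\mathbb R^n,\qquad(\theta,r)\mapsto f_\theta(X)-r.$$
The pairs violating genericity, (A) or (B) form a null set, so their image is null. The kernel of the differential of this map is isomorphic to the kernel of the Hessian of $R$. Sard's theorem completes the proof. ∎

### A.5 Proof of Theorem 1

Part 1 is Proposition 1.

**Part 2.** Let $\theta$ satisfy Lemma 3, and apply Lemma 1 to $\theta'$. We descend from layer $L-1$ with the following induction hypothesis.

**(H)** *There are vectors $\tilde v_j\in\mathcal V$ with $v'_j\cdot\zeta'^{[l+1]}=\tilde v_j\cdot\zeta^{[l+1]}$ as functions of $x$. They sum to $v_i$ over $C_i$ and to zero over every other class.*

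For $l=L-1$, this is Lemma 1(3). Assume (H) in a layer that is non-expanding or keeps its width.

*The balance equation.* Summing class by class, (H) and Lemma 1(2) give $u'\cdot g'=u\cdot g$. Put $\mu=m/m'$. Using the narrow network's $\eta$ and $s$, define
$$\tilde G_j=\langle g'_j\eta/s\rangle,\qquad\tilde\nu=\frac1{m'}\sum_j\tilde G_j.$$
All entries of $\eta$ occur in $\eta'$, so criticality gives $\langle\zeta'_j\eta\rangle=0$. Since $s'=cs$, this says
$$\tilde G_j=\tilde\nu+\frac1{m'}\big\langle u'_j(u\cdot g)\eta/s\big\rangle.\tag{8}$$
For $j\in C_i$, equation (3) turns (8) into
$$\frac{\gamma_i}{\lambda_j}D_i\tilde v_j=\tilde\nu+\mu\lambda_j(G_i-\nu).\tag{9}$$

*All multiplicities agree.* Let $k_i=|C_i|$. If the width is unchanged, every $k_i$ is $1$. Otherwise the layer is non-expanding, and we subtract (9) for two members of $C_i$. Since $G_i\in\operatorname{Im}D_i$ and $\nu\notin\operatorname{Im}D_i$, their values of $\lambda_j$ agree. Injectivity of $D_i$ then shows that their $\tilde v_j$ agree.

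In both cases $\tilde v_j=v_i/k_i$ on $C_i$, and $\lambda_j$ has a common value $\lambda_{(i)}$ there. Thus
$$\tilde\nu=\mu\lambda_{(i)}\nu+\Big(\frac1{k_i\lambda_{(i)}}-\mu\lambda_{(i)}\Big)G_i\qquad\text{for every }i.$$
By (A), the coefficients of the $G_i$ vanish and all $\lambda_{(i)}$ equal one number $\lambda\ne0$. Hence all $k_i$ equal one integer $k$, and
$$k\lambda^2=m'/m,\qquad\tilde\nu=\mu\lambda\nu.\tag{10}$$

*There are no other neurons.* Let $\mathcal J$ be the set of neurons outside $\bigcup_iC_i$. From $s'=cs$ and (10),
$$\sum_{j\in\mathcal J}z_j'^2=m'(c^2s^2-\varepsilon)-k\lambda^2c^2m(s^2-\varepsilon)=m'\varepsilon(c^2-1).\tag{11}$$
By Lemma 1(4) in layer $l-1$, each $z'_j$ with $j\in\mathcal J$ is constant. For $l=1$ this is immediate, since the $z'_j$ are affine in $x$.

Suppose that $j\in\mathcal J$. The width has then changed, so the layer is non-expanding. There are two cases.

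- If $z'_j=0$, then $t'_j$ is constant, so $\tilde G_j\in\operatorname{Im}D_0$ by (H). But (8) and (10) give $\tilde G_j=\mu\lambda\nu$. This contradicts (B).
- If $z'_j\ne0$, then $u'_j$ is a nonzero multiple of $1/s$. Criticality in $\gamma'_j$ gives $e\cdot\tilde G_j=\langle g'_j/s\rangle=0$. The last coordinate of the bracket in (8) is a multiple of $e^{\mathsf T}Ne=0$. Hence $e\cdot\nu=0$, which contradicts (A).

Thus $\mathcal J$ is empty and $m'=km$.

*Passing to the next layer.* Equations (10) and (11) now give $\lambda=\pm1$ and $c=1$. For $j\in C_i$ we obtain
$$z'_j=\lambda z_i,\qquad g'_j=\lambda g_i/k,\qquad\zeta'_j=\lambda\zeta_i/k.$$
For a neuron $b$ in layer $l-1$ of $\theta'$, set
$$(\tilde v_b)_i=\frac\lambda k\sum_{j\in C_i}W'_{jb}.$$
This vector lies in $\mathbf1^\perp$ and satisfies $v'_b\cdot\zeta'=\tilde v_b\cdot\zeta$. Lemma 1(3), applied to the identities $z'_j=\lambda z_i$, gives the required sums over classes. So (H) holds in layer $l-1$, and part 2 follows.

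**Part 3.** All sets in this argument are definable in the real exponential field, which is o-minimal [18]. We use the following standard facts [19]: dimension is additive along fibers and does not increase under projection; a definable set of positive measure has interior; and a definable surjection onto an open set has a $C^1$ section over some nonempty open subset.

If $f_\theta\ne f_{\theta'}$, the two analytic functions agree on a set of dimension at most $d-1$. The triples $(\theta,\theta',X)$ with different functions but equal outputs on $X$ therefore have dimension at most
$$M+M'+n(d-1)<nd.$$
So for almost every $X$, equal outputs on $X$ imply equal functions.

Fix such an $X$. Consider the labels $y$ that admit critical points $\theta,\theta'$ with equal losses but different outputs on $X$. If this set had positive measure, we could choose $\theta(y),\theta'(y)$ of class $C^1$ on an open set. Differentiate the equality of their losses in $y$. By criticality, the terms involving derivatives of the parameters vanish, leaving
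$$y-f_{\theta(y)}(X)=y-f_{\theta'(y)}(X).$$
This is a contradiction. A countable union over the widths completes the proof. ∎

### A.6 Proof of Theorem 2

Uniform copying preserves each layer's mean and variance, so $f_{\theta_\alpha}=f_\theta$. The map $\alpha\mapsto\theta_\alpha$ is affine. It is injective because $G_i\ne0$ implies $v_i\ne0$.

Let $k=m'/m$ in the layer under consideration. Suppose that in the next layer the $\zeta'_j$ sum, over the copies of each neuron, to the narrow $\zeta_i$. This holds trivially at the output. For a copy $j$ of neuron $i$, we get $g'_j=\alpha_jg_i$, and (2) gives
$$\zeta'_j=\frac{\zeta_i}k+\Big(\alpha_j-\frac1k\Big)\frac{g_i}s.$$
These again sum to $\zeta_i$, so the formula holds in every layer by induction. Consequently
$$\langle\zeta'_j\eta\rangle=(\alpha_j-1/k)\,G_i.\tag{12}$$
Only the equal splitting can be critical, and it is critical by Proposition 1.

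Let $H$ be the Hessian there, and let $\mathcal A$ be the $K$-dimensional space of splitting directions. Differentiating (12) shows that $\mathcal A\cap\ker H=0$. Let $\mathcal B$ be the image under uniform cloning of a maximal negative definite subspace of the narrow Hessian.

The wide loss is independent of $\alpha$ for every narrow parameter. So the bilinear form $H$ vanishes on $\mathcal A\times(\mathcal A+\mathcal B)$ and is negative definite on $\mathcal B$. Thus $\mathcal A\oplus\mathcal B$ is negative semidefinite and meets $\ker H$ trivially. It therefore meets the sum of the nonnegative eigenspaces trivially. The index of $H$ is at least its dimension, which is $K+\operatorname{index}(\theta)$. ∎

### A.7 Proof of Theorem 3

By Lemma 3, the Hessian at $\theta$ is nonsingular. For $\pi$ near the uniform weights, the implicit function theorem gives a smooth family $\theta(\pi)$ of critical points of $R_\pi$. Put $V(\pi)=R_\pi(\theta(\pi))$.

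Vary $\pi$ in one layer, with $\sum_i\dot\pi_i=0$. At the uniform weights and fixed $\theta$,
$$\dot u_j=-\sum_i\dot\pi_iu_i-\frac{u_j}2\sum_i\dot\pi_iu_i^2.$$
By criticality and (3),
$$\dot V=\langle g\cdot\dot u\rangle=-m\sum_i\dot\pi_i\Big(\nu\cdot w_i+\frac12w_i^{\mathsf T}Nw_i\Big)=-\frac m2\sum_i\dot\pi_i\,\nu\cdot w_i.$$
The choice $\dot\pi_i=\nu\cdot w_i$ has sum zero and gives $\dot V<0$ by (A).

Take a small ball around the uniform weights on which $V$ is Lipschitz. The image of the ball of half the radius contains an open interval $I\ni R(\theta)$. When $m'_{\min}$ is large, every point of the smaller ball is within $O(1/m'_{\min})$ of a point of the larger ball whose layer-$l$ coordinates have the form $k_i/m'_l$, with positive integers $k_i$. By Proposition 1, the value of $V$ at that point is a critical value of the wide network. ∎
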